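# Crosstalk in generative demixing: Sharp error bounds under oblivious noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berk (2020) showed that signals $x^*,y^*$ in the ranges of two Lipschitz generators can be recovered from $b=m^{-1/2}Ax^*+y^*+\eta$ with error of the order of the noise level $\sigma$, once $m$ exceeds a multiple of the generators' total entropy $\mathcal E_G+\mathcal E_H$. We determine how far this error can be reduced in the same regime, when $\eta$ is arbitrary but fixed before the centered subgaussian matrix $A$ is drawn. The error in $y^*$ cannot be reduced. For a guarantee covering $N$ signal pairs at once, the optimal worst-case error in $x^*$ has order
$$\sigma\Big(\sqrt{\mathcal E_G/m}+\sqrt{\mathcal E_H\min\{\log N,\mathcal E_H\}}\big/m\Big).$$
Thus the complexity of the second generator costs nothing for one pair, and costs a second-order term $\mathcal E_H/m$ for all pairs. Least squares can pay $\sqrt{\mathcal E_H/m}$ even for one pair. We assume that $\sigma$ is known and does not exceed the scale of the generators, and that $x^*$ has dimension at least $\mathcal E_G$. Constants depend on the subgaussian norm. The optimal decoder minimizes a new, almost periodic loss, and we make no claim about its running time.

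## 1 Introduction

A generative network describes a class of signals by a small number of latent variables. Bora et al. [2] proved that an $L$-Lipschitz generator on a $k$-dimensional ball of radius $r$ permits recovery to accuracy $\delta$ from about $k\log(Lr/\delta)$ Gaussian measurements. Matching lower bounds were given in [9, 11].

In demixing, two structured signals must be separated from one observation. The convex theory is developed in [4, 8, 12], and Berk [1] extended the result of Bora et al. to this problem. Uniform guarantees for quantized mixtures with random noise were later obtained in [5]. The guarantees in [1, 5] bound the two errors jointly. They leave open how much the complexity of one generator harms the recovery of the other signal. We call this effect *crosstalk*.

Let $G:\mathbb R^k\to\mathbb R^n$ and $H:\mathbb R^{k'}\to\mathbb R^m$ be $L_G$- and $L_H$-Lipschitz, and put $\mathcal X:=G(B^k(r))$ and $\mathcal Y:=H(B^{k'}(r'))$. After division by $\sqrt m$, the model of [1] is
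$$b=\Phi x^*+y^*+\eta,\qquad \Phi:=A/\sqrt m,\qquad (x^*,y^*)\in\mathcal X\times\mathcal Y,\qquad\|\eta\|\le\sigma. \tag{1}$$
The noise is *oblivious*: it may be any vector, but it does not depend on $A$. Define
$$\mathcal E_G:=k\log\frac{mL_Gr}{k\sigma},\qquad \mathcal E_H:=k'\log\frac{mL_Hr'}{k'\sigma}.$$
Our standing assumption is
$$0<\sigma\le\min\{L_Gr,L_Hr'\},\qquad 1\le k,k'\le m/3,\qquad m\ge C(\mathcal E_G+\mathcal E_H). \tag{2}$$
Up to constants, the last condition reads $m\gtrsim k\log(eL_Gr/\sigma)+k'\log(eL_Hr'/\sigma)$. This is the sample size required in [1] at accuracy $\sigma$.

Under (2), we obtain the following orders for the worst-case error in $x^*$.

| Guarantee | Error divided by $\sigma$ |
|---|---|
| Upper bound of [1] | $1$ |
| Least squares | $\sqrt{\mathcal E_G/m}+\sqrt{\mathcal E_H/m}$ |
| Best decoder, all pairs at once | $\sqrt{\mathcal E_G/m}+\mathcal E_H/m$ |
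| Best decoder, one fixed pair | $\sqrt{\mathcal E_G/m}$ |

The last three rows are both upper and lower bounds. The lower bounds need $n\ge\mathcal E_G$, and the one for least squares also needs $L_Hr'\ge\sigma m/k'$. A single decoder attains the last two rows and the intermediate rates stated in the abstract. In particular, uniformity is free exactly when $\mathcal E_H\lesssim\sqrt{m\mathcal E_G}$.

The closest earlier results concern special structures. Dalalyan and Thompson [6] obtain a second-order dependence on the corruption, up to logarithms, for coordinate-sparse corruption and Gaussian noise. They use the Huber loss, which also handles oblivious noise [7]. Componentwise oracle rates are known for additive models with random noise [15], and a related gap between parametric and second-order rates occurs in sparse regression [3]. To our knowledge, the rates above were not known for general corruption sets and arbitrary oblivious noise.

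The main new ingredient is a substitute for the Huber loss that needs no coordinate structure. We penalize a vector by the number of elements of a net of $\mathcal Y$ needed to write it as a signed sum. We then smooth this penalty by the method of Lasry and Lions [10] and average it along the heat flow. The gradient of the resulting loss barely changes under translation by the net, although the loss is curved in a typical direction. The lower bound adapts Wyner's soft covering [17] and the likelihood encoder [13].

**Motivation.** A trained network rarely contains the true signal in its range. A fixed representation error of $H$ enters (1) as part of $\eta$, and it may be strongly aligned with $\mathcal Y$. This is a reason to allow arbitrary noise. Our bounds say how much of that error must leak into $x^*$. Section 5 treats the leakage in the opposite direction for Gaussian $A$.

## 2 Background

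We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Z\|_{\psi_2}:=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le2\}$.

**Definition (Centered $K$-subgaussian matrix).** Such a matrix has independent rows $A_i$ with $\mathbb EA_i=0$, $\mathbb EA_iA_i^T=I_n$ and $\|\langle A_i,x\rangle\|_{\psi_2}\le K\|x\|$ for all $x$.

Centering is also used in the proofs of [1]. It cannot be dropped, since $H$ could imitate a deterministic column of $A$. Unless stated otherwise, $A$ is such a matrix, and $c,C>0$ depend only on $K$ and may change between occurrences.

The result we sharpen is [1, Theorem 4]. In the normalization (1), it bounds the joint error of the least squares solution
$$(\hat x,\hat y)\in\operatorname*{argmin}_{(x,y)\in\mathcal X\times\mathcal Y}\|b-\Phi x-y\| \tag{3}$$
by $C\sigma$, with probability at least $1-e^{-cm}$, under (2).

A *decoder* is a measurable, possibly randomized function of $(A,b)$. It may depend on $G$, $H$, $\sigma$ and the law of $A$.

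**Definition ($N$-uniform accuracy).** Let $1\le N\le\infty$. A decoder has *$N$-uniform accuracy $\alpha$* if the following holds for every fixed $\|\eta\|\le\sigma$ and every fixed set of at most $N$ pairs in $\mathcal X\times\mathcal Y$. With probability at least $9/10$, its output satisfies $\|\hat x-x^*\|\le\alpha$ for all pairs $(x^*,y^*)$ in the set. When $N=\infty$, the set may be all of $\mathcal X\times\mathcal Y$.

We rely on two published concentration results. Let $\gamma(T):=\mathbb E\sup_{z\in T}|\langle z,Z\rangle|$, where $Z$ is standard normal.

**Theorem ([4, Theorem 1]).** *Let $T\subset\mathbb R^n\times\mathbb R^m$ be bounded and $t\ge0$. With probability at least $1-e^{-t^2}$,*
$$\sup_{(x,y)\in T}\big|\|\Phi x+y\|-\|(x,y)\|\big|\le \frac{C}{\sqrt m}\Big(\gamma(T)+t\sup_{z\in T}\|z\|\Big).$$

**Theorem (Talagrand [14]).** *Let $Z$ have independent coordinates in $[-M,M]$, and let $F$ be convex and $L$-Lipschitz on that cube. Then $\mathbb P\{|F(Z)-\mathbb EF(Z)|>t\}\le C\exp(-ct^2/(ML)^2)$.*

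We also use Hoeffding's inequality [16, Theorem 2.6.3]. For fixed $f\in\mathbb R^m$ and $d\in\mathbb R^n$, it gives
$$\mathbb P\big\{|\langle f,\Phi d\rangle|>C\|f\|\|d\|\sqrt{t/m}\big\}\le2e^{-t}. \tag{4}$$

### 2.1 Two cases with no improvement

Take $G(u)=L_Gu_1e_1$ and $H(v)=L_Hv_1e_1$.

*The unmixed signal.* The choices $(y^*,\eta)=\pm(\sigma e_1,-\sigma e_1)$ produce the same observation. Any estimate of $y^*$ errs by at least $\sigma$ for one of them.

*Noise chosen after $A$.* The choices $x^*=\pm\sigma e_1/2$ with $\eta=-\Phi x^*$ produce the same observation, and $\|\eta\|\le\sigma$ with high probability. Any estimate of $x^*$ errs by at least $\sigma/2$ for one of them.

The remaining question in (1) is therefore the error in $x^*$ under oblivious noise.

## 3 Demixing with an almost periodic loss

Let $g\sim\mathcal N(0,I_m/m)$ and $P_tf(w):=\mathbb Ef(w+\sqrt t\,g)$. Given a finite nonempty set $Y\subset\mathbb R^m$, let $|w|_Y$ be the least $J\ge0$ such that $w=\pm y_1\pm\dots\pm y_J$ with all $y_j\in Y$. Put $|w|_Y=\infty$ if there is no such $J$. For $\epsilon>0$, define
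$$
\begin{aligned}
f_0(w)&:=\min\{\epsilon^2|w|_Y,\ 1/16\},& f_1(w)&:=\inf_u\{f_0(u)+\|w-u\|^2/4\},\\
f_2(w)&:=\sup_u\{f_1(u)-\|w-u\|^2/2\},& \Psi&:=\int_{1/64}^1P_tf_2\,dt .
\end{aligned} \tag{5}
$$

The first lemma collects the deterministic properties of this loss.

**Lemma 1 (Almost periodic loss).** *Suppose $m^{-1}\log(2|Y|+1)\le\epsilon^2\le1/128$. Then $\Psi$ is smooth, and:*

*(a) $\nabla\Psi(0)=0$, and $\|\nabla^2\Psi\|\le1$ and $|\partial_i^3\Psi|\le3\sqrt m$ everywhere;*

*(b) $\|\nabla\Psi(y+w)-\nabla\Psi(w)\|\le3\epsilon$ for all $y\in Y$ and $w\in\mathbb R^m$;*

*(c) $\mathbb E\Psi(y+w+sg)-\Psi(y+w)\ge s^2/200$ for all $y\in Y$, $\|w\|\le1/10$ and $0\le s\le1/10$.*

The curvature in (c) persists, with high probability, in subgaussian directions. Write
$$Q_u(v):=\Psi(u+v)-\Psi(u)-\langle\nabla\Psi(u),v\rangle.$$

**Lemma 2.** *There is $s_0=s_0(K)\in(0,1/10]$ with the following property. In the setting of Lemma 1, fix $u$ and $d$ with $\operatorname{dist}(u,Y)\le1/10$ and $\|d\|\le s_0$. Then $Q_u(\Phi d)\ge\|d\|^2/800$ with probability at least $1-Ce^{-cm}$.*

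We now define the decoder for finite sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$. Let $p\ge\log|X|$ and $q\ge\log(2|Y|+1)$. Put $\epsilon:=\sqrt{q/m}$ and $\lambda:=20\sigma/s_0$, and build $\Psi$ from the set $Y/\lambda$. Choose
$$\hat x\in\operatorname{argmin}\Big\{\Psi\Big(\frac{b-\Phi x}{\lambda}\Big):\ x\in X,\ \operatorname{dist}(b-\Phi x,Y)\le3\sigma\Big\}, \tag{6}$$
and let $\hat y$ be a point of $Y$ nearest to $b-\Phi\hat x$. If no point is feasible, the output is arbitrary.

**Proposition 3 (Arbitrary finite priors).** *Suppose $m\ge C(p+q)$. Fix $\|\eta\|\le\sigma$ and $t\ge0$. Fix a nonempty set $Y_0$ with $\log|Y_0|\le q$, all of whose points are within $\epsilon\sigma$ of $Y$. With probability at least $1-4e^{-t}-Ce^{-cm}$, the following holds for all $x\in X$, $y\in Y_0$ and $\|\zeta\|\le\sigma$. On input $b=\Phi x+y+\eta+\zeta$,*
$$\|\hat x-x\|\le C\sigma\Big(\sqrt{\frac{p+t}{m}}+\frac{\sqrt{q\log|Y_0|}}{m}\Big)+C\|\zeta\|,\qquad\|\hat y-y\|\le13\sigma .$$

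Applying this to nets of $\mathcal X$ and $\mathcal Y$ gives the main upper bound. Set
$$R_N(\mathcal E,\mathcal E'):=\sqrt{\frac{\mathcal E}{m}}+\frac{\sqrt{\mathcal E'\min\{\log N,\mathcal E'\}}}{m}.$$

**Theorem 4 (Achievable error).** *Assume (2). For all $L_G$- and $L_H$-Lipschitz maps $G$ and $H$, there is one decoder with the following property. Fix $\|\eta\|\le\sigma$, $t\ge0$ and a set $\mathcal Y_0\subseteq\mathcal Y$ of at most $N\le\infty$ points. With probability at least $1-4e^{-t}-Ce^{-cm}$, all $(x^*,y^*)\in\mathcal X\times\mathcal Y_0$ satisfy*
$$\|\hat x-x^*\|\le C\sigma\big(R_N(\mathcal E_G,\mathcal E_H)+\sqrt{t/m}\big),\qquad\|\hat y-y^*\|\le C\sigma .$$
*In particular, the decoder has $N$-uniform accuracy $C\sigma R_N(\mathcal E_G,\mathcal E_H)$ for every $N$.*

The proofs for this section are in Appendix A.

## 4 Lower bounds

The rate in Theorem 4 cannot be improved by changing the decoder or the matrix ensemble.

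**Theorem 5 (Optimality).** *Assume (2) and $n\ge\mathcal E_G$. Let $A$ be any random matrix with $\mathbb E\|Ax\|^2\le m\|x\|^2$ for all $x$. For every $1\le N\le\infty$, there are $L_G$- and $L_H$-Lipschitz maps $G$ and $H$ for which no decoder has $N$-uniform accuracy $c\sigma R_N(\mathcal E_G,\mathcal E_H)$. The constants here are absolute.*

The first term follows from Fano's inequality, as in [11]. For the second, we let $\mathcal Y$ contain a random code whose words are too faint to identify in the noise. Selecting one word from a list, after seeing $A$, then imitates a shift of $x^*$. The proof uses only Gaussian noise.

Least squares does not attain this rate.

**Theorem 6 (Crosstalk of least squares).** *Assume (2).*

*(a) Every decoder of the form (3) has $\infty$-uniform accuracy $C\sigma\sqrt{(\mathcal E_G+\mathcal E_H)/m}$.*

*(b) Suppose also that $L_Hr'\ge\sigma m/k'$. There are $L_G$- and $L_H$-Lipschitz maps $G$ and $H$, and one fixed triple $(x^*,y^*,\eta)$ as in (1), such that with probability at least $9/10$ every solution of (3) has $\|\hat x-x^*\|\ge\frac{\sigma}{16}\sqrt{\mathcal E_H/m}$.*

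For example, let $\mathcal E_G$ be of order $\log m$ and $\mathcal E_H$ of order $\sqrt m$. Least squares can then err by order $\sigma m^{-1/4}$ on one fixed pair. The decoder (6) errs by $O(\sigma\sqrt{\log m/m})$ on all pairs at once. Both theorems are proved in Appendix B.

## 5 Crosstalk in the other direction

Suppose now that the mixed signal has a fixed representation error $\xi$:
$$b=\Phi(x^*+\xi)+y^*,\qquad(x^*,y^*)\in\mathcal X\times\mathcal Y,\qquad\|\xi\|\le\sigma. \tag{7}$$
Define $N$-uniform accuracy for $y^*$ as before, with $\xi$ in place of $\eta$. For Gaussian mixing, the two entropies exchange roles.

**Theorem 7.** *Assume (2), and let $A$ have independent standard normal entries. In model (7), one randomized decoder has $N$-uniform accuracy $C\sigma R_N(\mathcal E_H,\mathcal E_G)$ for $y^*$, for every $N$. Conversely, let $n$ be sufficiently large in terms of $m$. Then for every $N$ there are $L_G$- and $L_H$-Lipschitz generators for which no decoder has $N$-uniform accuracy $c\sigma R_N(\mathcal E_H,\mathcal E_G)$ for $y^*$.*

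The proof is in Appendix C.

## 6 Conclusion

In the sampling regime of [1], and for $n\ge\mathcal E_G$, we have found the optimal order of the error in each signal under oblivious noise. For the mixed signal, least squares suffers first-order crosstalk. An optimal uniform decoder suffers only second-order crosstalk, and the same decoder suffers none on a fixed pair.

We have not optimized the dependence on $K$. We also do not know whether Theorem 7 extends to subgaussian matrices. The main open question is whether the uniform rate can be reached in polynomial time, given projections onto $\mathcal X$ and $\mathcal Y$.

## A Proofs for §3

### A.1 Auxiliary results

Under (2), we have $\mathcal E_G\ge k\log(m/k)\ge\max\{k,\log m\}$, and likewise for $\mathcal E_H$. By enlarging $C$ in (2), we may therefore assume that $m$, $\mathcal E_G$ and $\mathcal E_H$ exceed any given constant.

Let $X,Y$ be finite sets as in §3, with $m\ge C(p+q)$. The normalized nonzero differences of points of $X\times Y$ have Gaussian complexity at most $C\sqrt{p+q}$. By [4, Theorem 1], with probability at least $1-e^{-cm}$,
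$$\tfrac12\|(d,h)\|\le\|\Phi d+h\|\le2\|(d,h)\|\qquad\text{for all }d\in X-X,\ h\in Y-Y. \tag{8}$$

The next lemma is a form of the chaining step in [1, 2].

**Lemma 8 (Nets).** *Assume (2), and put $\delta_G:=\sigma k/m$ and $\delta_H:=\sigma k'/m$. There are a $\delta_G$-net $X\subseteq\mathcal X$ and a $\delta_H$-net $Y\subseteq\mathcal Y$ with $\log(2|X|+1)\le3\mathcal E_G$ and $\log(2|Y|+1)\le3\mathcal E_H$. Write $\pi$ for the nearest-point map onto either net. With probability at least $1-e^{-cm}$, every $x\in\mathcal X$ satisfies $\|\Phi(x-\pi x)\|\le2\delta_G$.*

*Proof.* Let $\Lambda:=L_Gr/\delta_G\ge3$, so that $\mathcal E_G=k\log\Lambda$. The ball $B^k(r)$ has a $(\delta_G/L_G)$-net of at most $(1+2\Lambda)^k\le\Lambda^{2k}$ points. Let $X$ be its image, and construct $Y$ in the same way.

The symmetric set $T:=(\mathcal X-\mathcal X)\cap B^n(\delta_G)$ is covered by $(1+4L_Gr/s)^{2k}$ balls of radius $s$. Dudley's inequality [16, Chapter 8] gives $\gamma(T)\le C\delta_G\sqrt{\mathcal E_G}$. Now apply [4, Theorem 1] to $T\times\{0\}$ with $t=c\sqrt m$. ∎

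### A.2 Proof of Lemma 1

The function $f_0$ is even, takes values in $[0,1/16]$, and satisfies
$$|f_0(w+y)-f_0(w)|\le\epsilon^2\qquad(y\in Y,\ w\in\mathbb R^m). \tag{9}$$
The two envelope operations in (5) and the operators $P_t$ are monotone and fix constant functions. They commute with translations, with $w\mapsto-w$, and with the addition of constants. Hence $f_1$, $f_2$, $P_tf_2$ and $\Psi$ inherit these three properties of $f_0$.

**(a)** The function $f_2(w)+\|w\|^2/2$ is a supremum of affine functions, so it is convex. Similarly, $f_1(u)-\|u\|^2/4$ is concave. Moreover,
$$f_2(w)-\|w\|^2/2=\sup_u\big\{f_1(u)-\|u\|^2/4-\|w-u/2\|^2\big\}.$$
The expression in braces is jointly concave in $(u,w)$, so the left side is concave.

These two properties of $f_2$ pass to the smooth function $P_tf_2$. Thus $\|\nabla^2P_tf_2\|\le1$, and $\|\nabla^2\Psi\|\le1$. Evenness gives $\nabla\Psi(0)=0$.

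Differentiating the Gaussian kernel gives $|\partial_iP_sf|\le\sqrt{m/s}\,\sup|f|$. Therefore
$$|\partial_i^3P_tf_2|=|\partial_iP_{t/2}(\partial_i^2P_{t/2}f_2)|\le\sqrt{2m/t}.$$
Integration in $t$ gives $|\partial_i^3\Psi|\le2\sqrt{2m}\le3\sqrt m$.

**(b)** Let $D:=\Psi(y+\cdot)-\Psi$. Then $|D|\le\epsilon^2$ and $\|\nabla^2D\|\le2$. As in Landau's inequality, Taylor's formula with $v:=\nabla D(w)$ gives
$$2\epsilon^2\ge D(w+v/2)-D(w)\ge\|v\|^2/2-\|v\|^2/4.$$
Hence $\|v\|\le\sqrt8\,\epsilon\le3\epsilon$.

**(c)** The set $W:=\{f_0<1/16\}$ has at most $(2|Y|+1)^{1/(16\epsilon^2)}\le e^{m/16}$ points. The density of $g$ is at most $(m/2\pi)^{m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. The hypothesis forces $m\ge128$, so for every $u$,
$$\mathbb P\{\operatorname{dist}(u+g,W)\le1/2\}\le e^{m/16}(\sqrt e/2)^m\le1/2.$$
At distance more than $1/2$ from $W$, we have $f_2\ge f_1\ge1/16$. It follows that $P_1f_2\ge1/32$ everywhere, and hence $P_{1+t}f_2\ge1/32$ for all $t\ge0$.

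On the other hand, $f_0(0)=0$ gives $f_1(u)\le\|u\|^2/4$, and then $f_2(w)\le\|w\|^2/2$. By (9) for $f_2$, if $\|w\|^2\le1/100$ and $0\le t\le1/100$, then
$$P_{1/64+t}f_2(y+w)\le\epsilon^2+\tfrac12\big(\|w\|^2+\tfrac1{64}+t\big)\le\tfrac1{32}-\tfrac1{200}.$$
The semigroup property now yields
$$(P_{s^2}\Psi-\Psi)(y+w)=\int_0^{s^2}\big(P_{1+t}f_2-P_{1/64+t}f_2\big)(y+w)\,dt\ge\frac{s^2}{200}.\qquad∎$$

### A.3 Proof of Lemma 2

Assume $s:=\|d\|>0$, and put $a:=Ad/s$. The coordinates of $a$ are independent and centered, with variance one and subgaussian norm at most $K$. Define $F(z):=s^{-2}Q_u(sz/\sqrt m)$. We must show that $F(a)\ge1/800$.

*The mean.* Replace the coordinates of $a$ by standard normal variables one at a time, following Lindeberg. The first two moments match, and $|\partial_i^3F|\le3s/m$. The total change in the expectation is therefore at most $Cs$. By Lemma 1(c), for $s_0$ small enough,
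$$\mathbb EF(a)\ge1/200-Cs\ge1/400.$$

*Truncation.* Since $\nabla F(0)=0$ and $\|\nabla^2F\|\le1/m$,
$$|F(z)-F(z')|\le m^{-1}\max\{\|z\|,\|z'\|\}\,\|z-z'\|. \tag{10}$$
Let $\theta:=1/3200$. Choose $M=M(K)$ with $2e^{-M^2/(2K^2)}\le\theta^2/(4K^2)$, and set $a_i':=a_i\mathbf 1\{|a_i|\le M\}$. Then
$$\mathbb E\exp\big((a_i-a_i')^2/(2K^2)\big)\le1+2e^{-M^2/(2K^2)}\le1+\theta^2/(4K^2).$$
Consequently $\mathbb E\|a-a'\|^2\le\theta^2m$ and $\mathbb P\{\|a-a'\|>\theta\sqrt m\}\le e^{-cm}$. Also, $\|a\|\le2\sqrt m$ with probability at least $1-e^{-cm}$.

By (10) and Cauchy–Schwarz, $|\mathbb EF(a)-\mathbb EF(a')|\le\theta$. By (10) again, $|F(a)-F(a')|\le2\theta$ with probability at least $1-2e^{-cm}$.

*Concentration.* On $[-M,M]^m$, both $F(z)+\|z\|^2/(2m)$ and $\|z\|^2/(2m)$ are convex and $(2M/\sqrt m)$-Lipschitz. Applying Talagrand's inequality to each gives $|F(a')-\mathbb EF(a')|\le\theta$ with probability at least $1-Ce^{-cm}$. On these events, $F(a)\ge1/400-4\theta=1/800$. ∎

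### A.4 Proof of Proposition 3

For $y\in Y_0$, let $\bar y$ be a nearest point of $Y$ and put $u_y:=(y+\eta)/\lambda$. Put $f:=\nabla\Psi(\eta/\lambda)$. Then $\operatorname{dist}(u_y,Y/\lambda)\le2\sigma/\lambda\le1/10$. Lemma 1(a,b) gives
$$\|f\|\le1,\qquad\|\nabla\Psi(u_y)-f\|\le3\epsilon+\|y-\bar y\|/\lambda\le4\epsilon .$$

We intersect three events. The first is (8).

The second is that
$$Q_{u_y}(\Phi d/\lambda)\ge\frac{\|d\|^2}{800\lambda^2} \tag{11}$$
for all $y\in Y_0$ and all $d\in X-X$ with $\|d\|\le12\sigma$. By Lemma 2, it fails with probability at most $Ce^{2p+q-cm}$, which is exponentially small in $m$.

For the third, apply (4) separately to $f$ and to each vector $\nabla\Psi(u_y)-f$. Only the latter vectors need a union bound over $Y_0$, and they have norm at most $4\epsilon$. With probability at least $1-4e^{-t}$, all $y\in Y_0$ and $d\in X-X$ therefore satisfy
$$|\langle\nabla\Psi(u_y),\Phi d\rangle|\le C\rho\|d\|,\qquad\rho:=\sqrt{\frac{p+t}m}+\epsilon\sqrt{\frac{\log|Y_0|}m}. \tag{12}$$

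Now let $b=\Phi x+y+\eta+\zeta$. The point $x$ is feasible in (6), because $\|b-\Phi x-\bar y\|\le3\sigma$. Put $d:=x-\hat x$. Feasibility of $\hat x$ gives $\|\Phi d+\bar y-\hat y\|\le6\sigma$. By (8), both $\|d\|$ and $\|\bar y-\hat y\|$ are at most $12\sigma$. This proves the bound on $\hat y$.

Let $v:=\Phi d/\lambda$, so that $\|v\|\le2\|d\|/\lambda$. We use in turn the optimality of $\hat x$, the Hessian bound, and (11)–(12):
$$
\begin{aligned}
0&\ge\Psi(u_y+\zeta/\lambda+v)-\Psi(u_y+\zeta/\lambda)\\
&\ge\Psi(u_y+v)-\Psi(u_y)-\|\zeta\|\|v\|/\lambda\\
&\ge\frac{\|d\|^2}{800\lambda^2}-\frac{C\rho\|d\|}{\lambda}-\frac{2\|\zeta\|\|d\|}{\lambda^2}.
\end{aligned}
$$
Hence $\|d\|\le C\sigma\rho+C\|\zeta\|$. ∎

### A.5 Proof of Theorem 4

Use (6) with the nets of Lemma 8, $p=3\mathcal E_G$ and $q=3\mathcal E_H$. Work on the event of that lemma. Note that $\delta_G\le\sigma\mathcal E_G/m$ and $\delta_H\le\sigma\mathcal E_H/m\le\epsilon\sigma$.

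If $\log N\le\mathcal E_H$, apply Proposition 3 with
$$Y_0=\mathcal Y_0,\qquad x=\pi x^*,\qquad y=y^*,\qquad\zeta=\Phi(x^*-\pi x^*).$$
Here $\|\zeta\|+\|x^*-\pi x^*\|\le3\delta_G$.

If $\log N>\mathcal E_H$, apply it with
$$Y_0=Y,\qquad x=\pi x^*,\qquad y=\pi y^*,\qquad\zeta=\Phi(x^*-\pi x^*)+y^*-\pi y^*.$$
Here $\|\zeta\|+\|x^*-\pi x^*\|\le3\delta_G+\delta_H$, and $R_N(\mathcal E_G,\mathcal E_H)\ge\mathcal E_H/m$.

In both cases $\|\zeta\|\le\sigma$, and the discretization errors are at most $C\sigma R_N(\mathcal E_G,\mathcal E_H)$. For the final assertion, take $t=5$. ∎

## B Proofs for §4

### B.1 Auxiliary results

By comparing volumes, $B^k(r)$ contains at least $(r/s)^k$ points at mutual distances at least $s$. We also use the bound $\mathbb P\{\chi_m^2>4m\}\le e^{-m/2}$. As in [9], we build generators by passing a Lipschitz map through prescribed points.

**Lemma 9 (Interpolation).** *Assume (2). Any set of at most $\lceil e^{\mathcal E_G/4}\rceil$ points with diameter at most $\sigma\sqrt{\mathcal E_G/m}$ lies in $G(B^k(r))$ for some $L_G$-Lipschitz map $G$. The same holds for $H$ with its own parameters.*

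*Proof.* Put $\Lambda:=mL_Gr/(k\sigma)$ and $s:=\sigma\sqrt{\mathcal E_G/m}/L_G$. Since $L_Gr\ge\sigma$,
$$r/s\ge\sqrt{\Lambda/\log\Lambda}\ge\Lambda^{1/4}.$$
So $B^k(r)$ has an $s$-separated subset of at least $e^{\mathcal E_G/4}$ points. Any map from this subset onto the given set is $L_G$-Lipschitz. Extend it by Kirszbraun's theorem. ∎

The next lemma shows that selection from a list can imitate a translation. Let $\varphi$ be the standard normal density on $\mathbb R^m$.

**Lemma 10 (Soft covering with selection).** *Let $0<\tau^2\le1/8$ and $h\in\mathbb R^m$. Let $y_1,\dots,y_M$ be independent $\mathcal N(0,\tau^2I_m)$ vectors, divided into fixed blocks of size $N_0$. Given these vectors, define two densities:*

- *$\mu_1$ is the density of $h+y_J+\eta$, where $J$ is uniform.*
- *$\mu_0$ is the density of $y_J+\eta$, where a block is chosen uniformly and $J$ is drawn from it with probability proportional to $\exp(\langle h,y_J\rangle/\tau^2)$.*

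*In both cases $\eta\sim\varphi$ is independent of $J$. Then*
$$\mathbb E\|\mu_0-\mu_1\|_{L^1}\le\Big(\frac{e^{\|h\|^2/\tau^2}}{N_0}\Big)^{1/2}+2\Big(\frac{e^{2\|h\|^2/\tau^2+5m\tau^2}}{M}\Big)^{1/2}.$$

*Proof.* Put
$$\ell(y):=\exp\big(\langle h,y\rangle/\tau^2-\|h\|^2/(2\tau^2)\big),\qquad\tilde\mu:=\frac1M\sum_j\ell(y_j)\varphi(\cdot-y_j).$$
The distance $\|\mu_0-\tilde\mu\|_{L^1}$ is at most the average over blocks of $|1-N_0^{-1}\sum_{j\in\text{block}}\ell(y_j)|$. Since $\mathbb E\ell=1$ and $\mathbb E\ell^2=e^{\|h\|^2/\tau^2}$, its expectation is at most the first term of the claim.

The mean of $\tilde\mu$ is the density $\nu$ of $\mathcal N(h,(1+\tau^2)I_m)$. By Cauchy–Schwarz and independence,
$$\big(\mathbb E\|\tilde\mu-\nu\|_{L^1}\big)^2\le\int\frac{\operatorname{Var}\tilde\mu}{\nu}\le\frac1M\,\mathbb E\Big[\ell(y_1)^2\int\frac{\varphi(b-y_1)^2}{\nu(b)}\,db\Big].$$
The inner integral equals
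$$\Big(\frac{1+\tau^2}{\sqrt{1+2\tau^2}}\Big)^m\exp\Big(\frac{\|y_1-h\|^2}{1+2\tau^2}\Big)\le\exp\big(m\tau^2+\|y_1-h\|^2\big).$$
The weight $\ell^2$ shifts the mean of $y_1$ to $2h$ and contributes a factor $e^{\|h\|^2/\tau^2}$. For standard normal $Z$,
$$\mathbb Ee^{\|h+\tau Z\|^2}\le e^{2\|h\|^2}(1-4\tau^2)^{-m/2}\le e^{\|h\|^2/\tau^2+4m\tau^2}.$$
Thus $(\mathbb E\|\tilde\mu-\nu\|_{L^1})^2\le M^{-1}e^{2\|h\|^2/\tau^2+5m\tau^2}$. The case $h=0$ of this bound, translated by $h$, controls $\mathbb E\|\mu_1-\nu\|_{L^1}$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Theorem 5

It suffices to prove a lower bound for each term of $R_N$, and then to use the generators for the larger term.

Rescale $\sigma$, $L_G$ and $L_H$ together so that $\sigma=2\sqrt m$. This leaves the entropies unchanged. Draw $\eta\sim\mathcal N(0,I_m)$ independently of $A$, so that $\|\eta\|\le\sigma$ with probability at least $0.99$. Conditioning on $\eta$ shows that a decoder with $N$-uniform accuracy $\alpha$ succeeds on any fixed list of at most $N$ pairs with probability at least $0.89$.

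**The first term.** Let $\Delta^2:=\mathcal E_G/32$. Since $n\ge\mathcal E_G$, the ball $B^n(2\Delta)$ contains $\lceil e^{\mathcal E_G/4}\rceil$ points at mutual distances at least $\Delta$. Lemma 9 places them in the range of some $G$. Take $H\equiv0$, and draw $x^*$ uniformly from these points.

The mutual information between $x^*$ and $(A,b)$ is at most $\mathbb E\|\Phi x^*\|^2/2\le\mathcal E_G/16$. By Fano's inequality, any rule identifies $x^*$ with probability at most
$$\frac{\mathcal E_G/16+\log2}{\mathcal E_G/4}\le\frac12.$$
Accuracy below $\Delta/2$ would identify it with probability at least $0.89$. Hence $\alpha\ge\Delta/2=c\sigma\sqrt{\mathcal E_G/m}$.

**The second term.** Let $S:=\min\{\log N,\mathcal E_H\}$. We may assume that $S$ exceeds a large absolute constant. Otherwise the second term of $R_N$ is at most a constant times the first. Set
$$\tau^2:=\frac{\mathcal E_H}{100m},\qquad N_0:=\lfloor e^{S/8}\rfloor,\qquad M:=N_0\lfloor e^{\mathcal E_H/8}\rfloor,\qquad\Delta:=\frac{\tau\sqrt S}{100}=\frac{\sigma\sqrt{\mathcal E_HS}}{2000\,m}.$$
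Take $G(u)=L_Gu_1e_1$, whose range contains $0$ and $x_1:=\Delta e_1$. Put $h:=\Phi x_1$. By Markov's inequality, $\|h\|^2/\tau^2\le S/100$ with probability at least $0.99$.

Draw the code of Lemma 10 independently of $A$. On the event just described, the exponents in that lemma are at most $S/100$ and $0.07\,\mathcal E_H$. Its bound is then at most $Ce^{-cS}$. So the total variation distance between $\mu_0$ and $\mu_1$, averaged over $A$ and the code, is at most $0.02$.

Also, all codewords have norm at most $2\tau\sqrt m$ with probability at least $1-Me^{-m/2}\ge0.99$. By Markov's inequality, we can fix a code that satisfies this norm bound and
$$\mathbb E_A\operatorname{TV}(\mu_0,\mu_1)\le0.1. \tag{13}$$
Its diameter is at most $4\tau\sqrt m\le\sigma\sqrt{\mathcal E_H/m}$, and $M\le e^{\mathcal E_H/4}$. Lemma 9 places it in the range of some $H$, which does not depend on the realization of $A$.

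Suppose that a decoder has $N$-uniform accuracy $\alpha<\Delta/2$.

- Under $\mu_1$, the pair $(x_1,y_J)$ is independent of $A$. Hence $\|\hat x-x_1\|\le\alpha$ with probability at least $0.89$.
- Under $\mu_0$, the block is independent of $A$ and has $N_0\le N$ elements. With probability at least $0.89$, the decoder succeeds on every pair $(0,y_j)$ in the block, including the selected one. In that case $\|\hat x\|\le\alpha$.

These two events for $\hat x$ are disjoint. The two laws of $(A,b)$ are therefore at total variation distance at least $0.78$, which contradicts (13). ∎

### B.3 Proof of Theorem 6

**(a)** Put $\kappa^2:=(\mathcal E_G+\mathcal E_H)/m$. Work on (8) and the event of Lemma 8, with the nets of that lemma. By (4) and a union bound, with probability at least $0.99$,
$$|\langle\Phi d_0,h_0+\eta\rangle|\le C\kappa\|d_0\|\|h_0+\eta\|\qquad\text{for all }d_0\in X-X,\ h_0\in Y-Y.$$
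Let $d:=x^*-\hat x$ and $h:=y^*-\hat y$. Take $d_0:=\pi x^*-\pi\hat x$ and $h_0:=\pi y^*-\pi\hat y$. Each of $d-d_0$, $\Phi(d-d_0)$ and $h-h_0$ has norm at most $4\sigma\kappa^2$.

Comparison with $(x^*,y^*)$ in (3) gives $\|\Phi d+h\|\le2\sigma$. By (8), $\|d_0\|$ and $\|h_0\|$ are at most $C\sigma$. Comparison with $(x^*,\hat y)$ gives $\|\Phi d\|^2\le2|\langle\Phi d,h+\eta\rangle|$. Passing to $d_0$ and $h_0$, we obtain
$$\|d_0\|^2\le C\sigma\kappa\|d_0\|+C\sigma^2\kappa^2.$$
Hence $\|d\|\le C\sigma\kappa$.

**(b)** Let $M:=\lceil e^{\mathcal E_H/4}\rceil$, and write $a:=\Phi e_1=(a',a_m)\in\mathbb R^{m-1}\times\mathbb R$. Draw independent vectors $z_1,\dots,z_M\sim\mathcal N(0,I_{m-1}/(16m))$, independently of $A$. For large $M$, the maximum of $M$ standard normal variables exceeds $\sqrt{\log M}$ with probability at least $0.99$. So with probability at least $0.9$, all $\|z_j\|\le1/2$ and
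$$\tfrac12\le\|a\|\le2,\qquad\max_j\ \operatorname{sign}(a_m)\langle a',z_j\rangle\ge\tfrac18\|a'\|\sqrt{\mathcal E_H/m}, \tag{14}$$
where $\operatorname{sign}(0):=1$. By Fubini's theorem, we can fix $z_j\in B^{m-1}(1/2)$ such that (14) holds with probability at least $0.9$ over $A$.

Let $\Lambda:=mL_Hr'/(k'\sigma)\ge16$. The extra hypothesis gives $L_Hr'/(2\sigma)\ge\sqrt\Lambda/2\ge\Lambda^{1/4}$. Thus $B^{k'}(r')$ contains $M$ points that are $(2\sigma/L_H)$-separated. Map them to the $z_j$, extend by Kirszbraun's theorem, and project onto $B^{m-1}(1/2)$. This gives an $L_H/(2\sigma)$-Lipschitz map $H_0$. Then
$$H:=\sigma\big(H_0,\sqrt{1-\|H_0\|^2}\big)$$
is $L_H$-Lipschitz, and its range lies on the sphere of radius $\sigma$.

Take $G(u)=L_Gu_1e_1$, $x^*=0$, any $y^*\in\mathcal Y$, and $\eta=-y^*$. Then $b=0$. The squared objective in (3) at $(te_1,y)$ is $\sigma^2+2t\langle a,y\rangle+t^2\|a\|^2$. With $\beta:=\max_{y\in\mathcal Y}|\langle a,y\rangle|$, every minimizer therefore has $|t|=\min\{\beta/\|a\|^2,L_Gr\}$. On (14),
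$$\beta/\sigma\ge\tfrac18\|a'\|\sqrt{\mathcal E_H/m}+\tfrac12|a_m|\ge\tfrac18\|a\|\sqrt{\mathcal E_H/m}.$$
Since $\|a\|\le2$ and $L_Gr\ge\sigma$, we get $|t|\ge\frac{\sigma}{16}\sqrt{\mathcal E_H/m}$. ∎

## C Proof for §5

**Upper bound.** We first check that Proposition 3 holds with a Haar orthogonal matrix $U\in\mathbb R^{m\times m}$ in place of $\Phi$. Its proof uses only (4), (8) and Lemma 2.

- Concentration on the sphere gives (4).
- Expanding $\|Ud+h\|^2$ and applying (4) gives (8).
- For Lemma 2, write $a=\sqrt m\,Ud/\|d\|$ as $\sqrt m\,Z/\|Z\|$ with $Z$ standard normal. With probability at least $1-Ce^{-cm}$, we have $\|a-Z\|\le\sqrt m/3200$ and $F(Z)\ge1/800$. Then (10) gives $F(a)\ge1/1600$, which changes only the constants.

The decoder draws $U$ independently of $A$ and puts $\Phi':=U\Phi$. By rotation invariance, $\Phi'$ has the law of $\Phi$ and is independent of $U$. Moreover,
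$$Ub=Uy^*+\Phi'x^*+\Phi'\xi .$$
With probability at least $1-2e^{-cm}$, we have $\|\Phi'\xi\|\le2\sigma$ and the event of Lemma 8 holds for $\Phi'$. Condition on such a $\Phi'$.

Then $\Phi'X$ is a $2\delta_G$-net of $\Phi'\mathcal X$, and $U$ preserves the norm of $y^*-\pi y^*$. The argument of §A.5 now applies with mixing matrix $U$, sets $(Y,\Phi'X)$ in place of $(X,Y)$, fixed noise $\Phi'\xi$ and noise level $2\sigma$. Here $p=3\mathcal E_H$ and $q=3\mathcal E_G$. This gives the claimed accuracy for $y^*$.

**Lower bound.** Rescale so that $\sigma=2\sqrt m$. First replace $\Phi\xi$ in (7) by an independent $\eta\sim\mathcal N(0,I_m)$, and repeat §B.2 with $\mathcal E_G$ and $\mathcal E_H$ exchanged.

For the first term, take $G\equiv0$ and place the packing in the range of $H$. This is possible because $m\ge\mathcal E_H$. Fano's inequality applies as before.

For the second term, take $H(v)=L_Hv_1e_1$ and $h=\Delta e_1$. By Lemma 9, choose $G$ whose range contains $x_j:=\tau\sqrt m\,e_j$ for $j\le M$. The vectors $\Phi x_j$ are independent $\mathcal N(0,\tau^2I_m)$, so they form the code of Lemma 10. The two experiments use the pairs $(x_J,h)$ and $(x_J,0)$. Their total variation distance, averaged over $A$, is at most $0.02$. Accuracy below $\Delta/2$ would force it to be at least $0.78$.

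Finally, we return to (7). Take $\xi\sim\mathcal N(0,(m/n')I_{n'})$, supported on $n'$ coordinates not used by the $x_j$. Let $A'$ consist of the corresponding columns of $A$. Given $A$, the vector $\Phi\xi$ has law $\mathcal N(0,A'A'^T/n')$. As $n'\to\infty$ with $m$ fixed, its expected total variation distance from $\mathcal N(0,I_m)$ tends to zero, and $\mathbb P\{\|\xi\|\le\sigma\}\to1$. Both contradictions therefore persist for all sufficiently large $n$. ∎
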